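\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\minhash}{\mathrm{minHash}}

\title{Explicit Minwise-Independent Permutations\\ of Almost Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Broder, Charikar, Frieze and Mitzenmacher showed in 1998 that, for a small fixed relative error $\eps$, the smallest approximately minwise independent family of permutations of $d$ features has size $\Theta(d^2)$. Their upper bound is probabilistic. The best explicit families have size $d^{O(1)}$ with an unspecified exponent. We give an explicit family of size $d^{2+o(1)}$, so the optimal exponent can be attained. This size holds whenever $\log(1/\eps)=o(\log d/\log\log d)$. In the same range, for every fixed $\gamma>0$, a family of size $d^{2+\gamma}$ can be evaluated in time polylogarithmic in $d$. Minwise independence therefore costs asymptotically the same number of random bits as pairwise independence. The analysis combines Weil's bound for character sums, the polynomial method, and a count of the eigenvalues of a multiparameter matrix pencil. As a consequence, $\minhash$ sketches can be maintained with asymptotically optimal randomness when features are inserted and deleted at arbitrary positions, for data of any density.
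\end{abstract}

\section{Introduction}

The $\minhash$ algorithm of Broder \textit{et al.}~\cite{Broder,BCFM} orders the features $[d]=\{1,\dots,d\}$ at random and represents a set $X\subseteq[d]$ by its first feature. If every element of every set is equally likely to come first, then
\[
\Pr[\minhash_\pi(X)=\minhash_\pi(Y)]=\frac{|X\cap Y|}{|X\cup Y|},
\]
the Jaccard similarity of the two sets. This identity underlies much of near-duplicate detection, similarity search and sampling from data streams.

A uniformly random permutation is too large to store, so $\pi$ is drawn from a smaller family. Exact fairness forces the family to have exponential size~\cite{BCFM}. If a relative error $\eps$ is allowed, then $O(d^2/\eps^2)$ randomly chosen permutations suffice, and $\Omega(d^2)$ are necessary~\cite{BCFM}. A randomly chosen family has no short description, however. The obvious explicit family of quadratic size, the maps $x\mapsto ax+b$ modulo a prime, can favour one element of $X$ by a factor of order $\log|X|$~\cite{BCFM}.

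The cost of random permutations also motivates the work of Pratap and Kulkarni~\cite{PK}. They update $\minhash$ sketches under insertion and deletion of features without drawing new permutations. Their analysis of insertions needs sparse data and random positions, and they ask for both restrictions to be removed. The static and the dynamic settings lead to the same question.

\medskip
\noindent\textbf{Problem statement: how much randomness does $\minhash$ need?}
Can an explicit, efficiently computable family attain the exponent $2$ of the probabilistic bound?

\subsection{Our Contribution:}

Logarithms are to base $2$, and $L=\log\bigl((\log d)/\eps\bigr)$.

\begin{itemize}
\item \textbf{Contribution 1:} We construct an explicit $\eps$-minwise independent family of size
\[
d^2\cdot 2^{O(\sqrt{\log d\,\log\log d}\;+\;L\log L)}
\]
(Section~\ref{sec:construction}). This is $d^{2+o(1)}$ when $\log(1/\eps)=o(\log d/\log\log d)$. For each fixed $\gamma>0$, another setting of the parameters gives size $d^{2+\gamma}2^{O(L\log L)}$ and evaluation time $(\log d)^{O(1/\gamma)}$.

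\item \textbf{Contribution 2:} We deduce that $(2+o(1))\log d$ random bits, drawn once, maintain a $\minhash$ sketch through any fixed sequence of insertions and deletions with at most $d$ features present at a time (Section~\ref{sec:dynamic}). The data may be dense. Every scheme with the same guarantee needs $2\log d-O(1)$ bits.
\end{itemize}

We do not obtain polynomial size for $\eps=1/d$. At that error our size is $d^{O(\log\log d)}$, as in earlier work.

\subsection{Our techniques and their advantages:}

Fix a set $X$ of size $n$ and an element $y\in X$. The event that $y$ comes first has probability about $1/n$. So we must understand the rest of $X$ \emph{conditioned} on $y$ being near the front. When $n$ is close to $d$, this conditioning uses up half of the seed. Our construction deals with this in three steps.

First, an affine map over a finite field selects nested \emph{pools} of features. The pools are images of spaces of low-degree polynomials. For this choice, Weil's theorem shows that a pool contains about the right number of elements of $X$, even after conditioning on the image of $y$. Pairwise independence alone would give only the conditional mean. A short auxiliary seed then runs a fair lottery inside the pools.

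Second, a variance bound leaves too many seeds on which the pools miss $X\setminus\{y\}$ for a long time. We add slow \emph{backup} hash functions whose coefficients are derivatives of the seed, viewed as a polynomial. The polynomial method shows that some backup reaches $X\setminus\{y\}$ in time, except with probability far below $1/d$.

Third, the backups reuse the seed of the pools, so they could bias the lottery. An intermediate hash function, which we call the \emph{guard}, keeps them from helping $y$. A bound on the ranks in a matrix pencil shows that neither the guard nor the backups harm $y$.

The advantage of this design is that all three steps share the same two field elements. Everything else costs $o(\log d)$ bits in the stated range of $\eps$.

\subsection{Comparison with earlier constructions:}

Indyk~\cite{Indyk} proved that $O(\log(1/\eps))$-wise independent hashing is $\eps$-minwise independent. P\u{a}tra\c{s}cu and Thorup~\cite{PT} showed that this much independence is necessary in general. Saks \textit{et al.}~\cite{SSZZ} reduced the problem to fooling combinatorial rectangles, and Gopalan and Yehudayoff~\cite{GY} gave the best bound along this route.

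The closest work is that of Chen, Huang and Li~\cite{CHL}, who obtained polynomial size with subconstant error. Like them, we put a rectangle generator inside an outer structure that turns its additive error into a relative one. Their outer structure is the Nisan--Zuckerman generator, and its seed has $C\log d$ bits for a large constant $C$. The later papers~\cite{Wang,CHLW} study the independence needed for the $k$ smallest elements, with seed lengths determined up to constant factors.

\begin{table}[ht]
\centering
\caption{Sizes of $\eps$-minwise independent families.}
\medskip
\begin{tabular}{llll}
\toprule
Source & Size & Error & Explicit\\
\midrule
\cite{BCFM} & $O(d^2/\eps^2)$ & any & no\\
\cite{Indyk} & $d^{O(\log(1/\eps))}$ & $\eps\ge 1/d$ & yes\\
\cite{SSZZ} & $d^{O(\sqrt{\log d})}$ & $1/d$ & yes\\
\cite{GY} & $d^{O(\log\log d)}$ & $1/d$ & yes\\
\cite{CHL} & $d^{O(1)}$ & $2^{-O(\log d/\log\log d)}$ & yes\\
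This paper & $d^{2+o(1)}$ & $2^{-o(\log d/\log\log d)}$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization of the paper:}
Section~\ref{sec:background} states the definition and the known results that we use. Section~\ref{sec:construction} contains the construction and its analysis. Section~\ref{sec:dynamic} treats insertions and deletions, and Section~\ref{sec:conclusion} lists open questions.

\section{Background}\label{sec:background}

\begin{definition}[Approximate minwise independence~\cite{BCFM}]\label{def:minwise}
A multiset $\mathcal F$ of permutations of $[d]$ is \emph{$\eps$-minwise independent} if, for all $X\subseteq[d]$ and $y\in X$, a uniform $\pi\in\mathcal F$ satisfies
\[
\Bigl|\Pr[\pi(y)=\min\pi(X)]-\frac1{|X|}\Bigr|\le\frac{\eps}{|X|}.
\]
Its \emph{seed length} is $\log|\mathcal F|$.
\end{definition}

We specify a permutation by a numerical \emph{key} $h(x)$ for each feature $x$. Features are sorted by key, and ties are broken by index. Computing $\minhash$ requires only the keys of the features in the set.

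\begin{fact}[Weil; see {\cite[Chapters 4 and 9]{Rosen}}]\label{fact:weil}
Let $\chi$ be a nonprincipal Dirichlet character of $\F_q[\theta]$ whose modulus has degree $k$. Then $\sum_{g\text{ monic}}\chi(g)T^{\deg g}$ is a polynomial of degree at most $k-1$, and its inverse roots have absolute value at most $\sqrt q$. In particular,
\[
\Bigl|\sum_{g\text{ monic},\ \deg g=e}\chi(g)\Bigr|\le\binom{k-1}{e}q^{e/2}.
\]
\end{fact}

\begin{fact}[\cite{NN,AGHP}]\label{fact:five}
Let $m$ be a power of $2$. A seed of $O(\log(m/\eta)+\log\log N)$ bits generates $N$ symbols of $[m]$ such that any five of them are within statistical distance $\eta$ of being uniform and independent.
\end{fact}

\begin{fact}[{\cite[Theorem 1.9]{GY}}, for the generator of~\cite{GMRTV}]\label{fact:rect}
A seed of $O\bigl(\log(m\log N/\nu)\cdot\log\log(m/\nu)\bigr)$ bits generates a string in $[m]^N$ whose probability of lying in any product set $S_1\times\dots\times S_N$ is within $\nu$ of the uniform probability.
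\end{fact}

Both generators are built from small-bias spaces, and a single symbol is computable in time polynomial in the seed length and $\log N$. An irreducible polynomial of degree $r$ over a prime field $\F_q$ can be found deterministically in time $\mathrm{poly}(q,r)$~\cite{Shoup}.

\section{Algorithm for generating the permutations}\label{sec:construction}

\begin{table}[ht]
\centering
\caption{Notations}
\medskip
\small
\begin{tabular}{lc||lc}
\hline
Number of features & $d$ & Field, of size $Q=q^r$ & $F$\\
Accuracy, of order $\eps$ & $\delta$ & Seed polynomial & $f$\\
Number of phases & $I$ & Jet of $f$ at $\alpha\in\F_q$ & $c_\alpha$\\
Slack parameter & $\Lambda$ & Pool, candidate, mark rates & $p_i,\kappa_i,\tau_i$\\
Lottery time of $x$ & $t(x)$ & Key of $x$ & $h(x)$\\
\hline
\end{tabular}
\end{table}

\subsection{The key of a feature -- $\mathrm{poolKey}$:}

Let $d$ be sufficiently large, let $1/d\le\eps\le1/2$, and let $q$ be a prime with $(\log d)^{100}\le q\le d$. All constants in $O(\cdot)$ are absolute.

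\paragraph{Parameters.}
Let $\delta\le1/16$ be a power of $2$ with $\delta=\Theta(\eps)$ and $\delta/\eps$ sufficiently small. Put
\[
I=\lceil\log d\rceil+1,\qquad D=\delta^{-2},\qquad \omega=\delta^2/I,\qquad M=\omega^{-4},\qquad \Lambda=2qM(32r^2)^r,
\]
where $r$ is the least positive integer for which
\begin{equation}\label{eq:Q}
Q:=q^r\ge d\Lambda^{22}.
\end{equation}
Such an $r$ exists. Indeed, $d(2qM)^{22}=d^{O(1)}$, and $(32r^2)^{22}\le\sqrt q$ for $r=O(\log d)$, so \eqref{eq:Q} holds for some $r=O(\log d/\log q)$. In particular $2\le r\le q/2$. Minimality of $r$ gives $Q\le qd\Lambda^{22}$. Therefore
\begin{equation}\label{eq:sizes}
\log Q=\log d+O(\log\Lambda),\qquad
\log\Lambda=O\Bigl(\log q+\frac{\log d\,\log\log d}{\log q}+L\Bigr).
\end{equation}

\paragraph{The field.}
Let $F=\F_q[\theta]/(\Phi)$, where $\Phi$ is irreducible of degree $r$. We represent elements of $F$ by polynomials of degree less than $r$, and identify the features with distinct \emph{nonzero} elements.

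For $z\in F$, let $\nm z=q^{-k}$, where $k\le r$ is the largest integer such that $\theta^k$ divides the representative of $z$. The numbers $q^{-r},\dots,q^{-1},1$ are called \emph{levels}. For a level $p=q^{u-r}$, the set $\{z:\nm z\le p\}$ is the $\F_q$-subspace
\[
W_u=\{\theta^{r-u}g:\deg g<u\}.
\]
Hence a uniform $z\in F$ satisfies
\begin{equation}\label{eq:ball}
\Pr[\nm z\le p]\le p\quad\text{for all real }p>0,\quad\text{with equality at levels.}
\end{equation}

\paragraph{The main seed.}
The main seed is a uniform polynomial $f\in\F_q[Z]$ of degree less than $2r$. It takes $Q^2$ values. Its \emph{jet} at $\alpha\in\F_q$ is
\[
c_\alpha=f(\alpha)+f'(\alpha)\theta+\dots+f^{(r-1)}(\alpha)\theta^{r-1}\in F.
\]
By Hermite interpolation, $f\mapsto(c_\alpha,c_\beta)$ is an $\F_q$-linear bijection whenever $\alpha\ne\beta$. So the jets are uniform and pairwise independent. Write $b=c_0$ and $a=c_1$, and define
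\[
m(x)=(x+b)/a\quad\text{if }a\ne0,\qquad m(x)=x+b\quad\text{if }a=0.
\]
For each fixed $y$, the value $m(y)$ is uniform and independent of $a$.

\paragraph{The phases.}
For $i\in[I]$ put $g_i=2^{i-I}$. Thus $1/(2d)<g_1\le1/d$ and $g_I=1$. Define the following numbers, where $\sigma_i$ and $\rho_i$ are taken from $\{1,\frac12,\frac14,\dots\}$:
\begin{itemize}
\item $p_i$ is the smallest level that is at least $\min\{1,\Lambda^8g_i\}$;
\item $\sigma_i$ is smallest such that $\kappa_i:=p_i\sigma_i\ge\min\{1,Mg_i\}$;
\item $\rho_i$ is largest such that $\tau_i:=\kappa_i\rho_i\le g_i$.
\end{itemize}
The $p_i$ are nondecreasing, and the definitions give
\begin{gather}
g_i/2<\tau_i\le g_i,\qquad p_i\le q\Lambda^8g_i,\qquad \sigma_i\rho_i\ge\Lambda^{-9},\qquad \rho_i\ge1/(4M),\label{eq:rates}\\
p_i<1\ \Longrightarrow\ p_i\ge\Lambda^8g_i\ \text{ and }\ \sigma_i\rho_i\le\Lambda^{-8},\qquad\qquad
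\kappa_i<1\ \Longrightarrow\ \rho_i\le1/M.\label{eq:rates2}
\end{gather}

\paragraph{The auxiliary seeds.}
Choose powers of two $m_1\in[\Lambda^9,2\Lambda^9]$ and $m_0\in[4M,8M]$. For the pairs $(x,i)\in[d]\times[I]$ we generate
\begin{itemize}
\item symbols $(\xi_{x,i},\zeta_{x,i})\in\Z_{m_1}\times\Z_{m_0}$ by Fact~\ref{fact:five}, with $\eta=\Lambda^{-70}$;
\item symbols $(R_{x,i},e_{x,i})\in\Z_{m_0}\times[D]$ by Fact~\ref{fact:rect}, with $\nu=\omega^6$.
\end{itemize}
The two auxiliary seeds and $f$ are independent.

In phase $i$, a feature $x$ is \emph{in the pool} if $\nm{m(x)}\le p_i$. It is a \emph{candidate} if in addition $\xi_{x,i}<\sigma_im_1$. It is \emph{marked} if it is a candidate and $(\zeta_{x,i}+R_{x,i})\bmod m_0<\rho_im_0$. We call the last two inequalities the \emph{coin tests}, and we call $e_{x,i}$ the \emph{slot}. Since $\tau_I=1$, every feature is marked in phase $I$.

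\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{a feature $x$, the polynomial $f$, and the two auxiliary seeds.}
\KwOut{the key $h(x)$.}
Let $i$ be the first phase in which $x$ is marked.\;
$t(x)=g_i\,(D+e_{x,i})/(2D)$ \tcp*{lottery time, in $(g_i/2,g_i]$}
$h_0(x)=\Lambda^{8}\nm{bx}$ \tcp*{guard}
$h_\alpha(x)=\Lambda^{17}\nm{c_\alpha x}$ for $\alpha\in\F_q\setminus\{0\}$ \tcp*{backups}
\Return $h(x)=\min\{t(x),\ \min_{\alpha\in\F_q}h_\alpha(x)\}$\;
\caption{$\mathrm{poolKey}(x)$.}\label{alg:key}
\end{algorithm}

\begin{example}
We illustrate the arithmetic with a field that is too small for \eqref{eq:Q}. Let $q=5$, $r=2$, $\Phi=\theta^2+2$ and $f=Z^3+Z+1$. Then $b=1+\theta$ and $a=3+4\theta$. For $x=1+2\theta$ we have $x+b=2+3\theta=a\theta$. So $m(x)=\theta$ and $\nm{m(x)}=1/5$, and $x$ lies in the pool of every phase with $p_i\ge1/5$. Also $bx=2+3\theta$, so $\nm{bx}=1$ and $h_0(x)=\Lambda^8$.
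\end{example}

\begin{theorem}\label{thm:main}
Let $d$ be sufficiently large, let $1/d\le\eps\le1/2$, and let $q$ be a prime with $(\log d)^{100}\le q\le d$. The permutations defined by Algorithm~\ref{alg:key} form an $\eps$-minwise independent family with seed length
\[
2\log d+O\Bigl(\log q+\frac{\log d\,\log\log d}{\log q}+L\log L\Bigr),\qquad L=\log\frac{\log d}{\eps}.
\]
A key is computable from the seed in deterministic time $\mathrm{poly}(q,\log d)$.
\end{theorem}

Taking $\log q=\Theta(\sqrt{\log d\log\log d})$ and $q=(\log d)^{\Theta(1/\gamma)}$, respectively, gives the two parts of the following corollary.

\begin{corollary}\label{cor:main}
Let $1/d\le\eps\le1/2$, with $d$ sufficiently large.
\begin{enumerate}
\item[(a)] There is an explicit $\eps$-minwise independent family with key computation time $d^{o(1)}$ and size $d^2\,2^{O(\sqrt{\log d\log\log d}+L\log L)}$.
\item[(b)] For each fixed $\gamma\in(0,1]$ there is one with key computation time $(\log d)^{O(1/\gamma)}$ and size $d^{2+\gamma}2^{O(L\log L)}$.
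\end{enumerate}
\end{corollary}

We prove Theorem~\ref{thm:main} through Propositions~\ref{prop:weil}--\ref{prop:harm}. The first four are algebraic. The remaining five analyse the keys.

\subsection{Properties of the main seed:}

The first proposition is a spectral estimate. The use of character sums over low-degree polynomials to obtain expansion goes back to Chung~\cite{Chung}.

\begin{prop}\label{prop:weil}
Let $Y\subseteq F^*$ have size $s$, let $p\le p'$ be levels, and let $\nm v\le p'$. For uniform $z\in F^*$, put $N=|\{x\in Y:\nm{zx+v}\le p\}|$. Then $\E(N-ps)^2\le\Lambda p's$.
\end{prop}

\begin{proof}
Write $p=q^{u-r}$ and $p'=q^{u'-r}$, and let $S=W_u-v$. For some polynomial $g_0$,
\[
S=\theta^{r-u'}\{g:\deg g<u',\ g\equiv g_0 \pmod{\theta^{u'-u}}\}.
\]
Let $\chi$ be a nontrivial character of $F^*$, with $\chi(0)=0$. We bound its sum over $S$. Factor out the largest power of $\theta$ that divides both $g_0$ and $\theta^{u'-u}$. Up to a factor of absolute value $1$, the sum becomes a sum of $\chi(g)$ over the polynomials of degree less than some $u''\le u'$ in an invertible residue class modulo $\theta^k$. Here $0\le k\le r$, and there is no congruence condition if $k=0$.

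Expand the indicator of this class in the characters $\psi$ modulo $\theta^k$. The absolute values of the coefficients sum to $1$. Each $\chi\psi$ is a nonprincipal character modulo $\Phi\theta^k$, a modulus of degree at most $2r$. Summing Fact~\ref{fact:weil} over degrees and leading coefficients gives
\[
\Bigl|\sum_{w\in S}\chi(w)\Bigr|^2\le\bigl(q\cdot2^{2r-1}q^{(u'-1)/2}\bigr)^2=\tfrac14\,q\,16^r\,p'Q\le\tfrac14\Lambda p'Q.
\]
By Parseval's identity on $F^*$,
\[
\operatorname{Var}N=\frac1{(Q-1)^2}\sum_{\chi\ne1}\Bigl|\sum_{x\in Y}\chi(x)\Bigr|^2\Bigl|\sum_{w\in S}\chi(w)\Bigr|^2\le\frac{s}{Q-1}\cdot\frac{\Lambda p'Q}4\le\frac{\Lambda p's}2.
\]
Finally, $\E N=s|S\setminus\{0\}|/(Q-1)$ differs from $ps$ by at most $s/(Q-1)\le1$. The square of this difference is at most $2p's\le\Lambda p's/2$.
\end{proof}

\begin{prop}\label{prop:miss}
Let $Y\subseteq F^*$ have size $s\ge1$, and let $K\ge1$. A uniform $c\in F$ satisfies
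\[
\Pr\bigl[\nm{cx}>K/s\text{ for all }x\in Y\bigr]\le1/Q+\Lambda^2/K.
\]
\end{prop}

\begin{proof}
The event is empty if $K\ge s$. Otherwise choose a level $p\in[K/(qs),K/s]$. Conditioned on $c\neq0$, apply Proposition~\ref{prop:weil} with $v=0$ and $p'=p$. The probability that $N=0$ is at most $\Lambda/(ps)\le\Lambda^2/K$.
\end{proof}

The next proposition says that the jets of $f$ almost never all lie in a given small set. The argument is that of Kalev and Ta-Shma~\cite{KT}, which builds on~\cite{GUV,Kopparty}. We include the short version that we need.

\begin{prop}\label{prop:jets}
If $B\subseteq F$ and $|B|\le(2r^2)^{-r}Q$, then $\Pr_f[c_\alpha\in B\text{ for all }\alpha\in\F_q]\le q^2/Q$.
\end{prop}

\begin{proof}
We may assume $B\neq\emptyset$. View $B$ as a subset of $\F_q^r$, and put $\Delta=\lfloor q/(2r)\rfloor$. Since
\[
\binom{\Delta+r}{r}\ge\frac{(\Delta+1)^r}{r!}>|B|,
\]
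some nonzero polynomial $G_0(Y_0,\dots,Y_{r-1})$ of degree at most $\Delta$ vanishes on $B$. As long as $G_k$ is nonconstant, let $G_{k+1}$ be its partial derivative in the variable of largest index that occurs in it. As $\Delta<q$ and $q$ is prime, this process reaches a nonzero constant within $\Delta$ steps.

Write $G_k[f]=G_k(f,f',\dots,f^{(r-1)})$. This is a univariate polynomial of degree less than $q$. If all jets of $f$ lie in $B$, then $G_0[f]$ vanishes on $\F_q$ and so is zero. Hence there are $k<\Delta$ and $\alpha\in\F_q$ with $G_k[f]=0$ and $G_{k+1}[f](\alpha)\ne0$.

Let $Y_e$ be the last variable of $G_k$. Differentiating the identity $G_k[f]=0$ exactly $l\ge1$ times expresses $G_{k+1}[f]\cdot f^{(e+l)}$ as a fixed polynomial in $f,\dots,f^{(e+l-1)}$. So $(k,\alpha,c_\alpha)$ determines all derivatives of $f$ at $\alpha$. Since $\deg f<q$, it determines $f$. There are at most $q^2Q$ such triples, and there are $Q^2$ polynomials $f$.
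\end{proof}

The fourth proposition will show that a jet remains well spread after conditioning on $m(y)$. The same binomial coefficient counts eigenvalues in rectangular multiparameter eigenvalue problems~\cite{Shapiro}. We give a direct proof for our setting. Let $T_v$ denote multiplication by $v$, as an $\F_q$-linear map on $F$.

\begin{prop}\label{prop:rank}
Let $A:F\to F$ be $\F_q$-linear, and let $1\le k\le u\le r$. A uniform $v\in W_u$ satisfies
\[
\Pr[\dim\ker(A+T_v)\ge k]\le\binom rk q^{-k}.
\]
\end{prop}

\begin{proof}
It suffices to show that each coset of $W_k$ contains at most $\binom rk$ such elements. Absorb the coset representative into $A$, and multiply on the left by $T_{\theta^{r-k}}^{-1}$. It remains to show, for arbitrary $A$, that at most $\binom rk$ polynomials $g=\sum_{e<k}\lambda_e\theta^e$ have $\dim\ker(A+T_g)\ge k$.

Extend scalars to the algebraic closure of $\F_q$. The polynomial $\Phi$ has distinct roots $\theta_1,\dots,\theta_r$. So in a suitable basis, $T_g=\operatorname{diag}(g(\theta_1),\dots,g(\theta_r))$ for all $g$.

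For each $g$ under consideration, choose $k$ independent vectors in $\ker(A+T_g)$, and let $w^g\ne0$ be their alternating tensor product. Its coordinates $w^g_J$ are indexed by the tuples $J=(j_1,\dots,j_k)\in[r]^k$, and $w_J^g=0$ if $J$ has a repeated entry. Let $A^{(l)}$ denote $A$ acting on the $l$-th tensor factor. Then
\[
g(\theta_{j_l})\,w^g_J=-(A^{(l)}w^g)_J\qquad(1\le l\le k).
\]
If the entries of $J$ are distinct, Lagrange interpolation writes $\lambda_e$ as a linear combination of $g(\theta_{j_1}),\dots,g(\theta_{j_k})$, with coefficients that depend only on $e$ and $J$. Hence there are linear maps $\Psi_0,\dots,\Psi_{k-1}$, independent of $g$, such that
\[
\Psi_ew^g=\lambda_ew^g\qquad(0\le e<k).
\]
Here $\Psi_e$ outputs $0$ in the coordinates that have a repeated entry.

Thus the $w^g$ are common eigenvectors of the $\Psi_e$ with distinct tuples of eigenvalues, so they are linearly independent. They all lie in the space of alternating tensors, which has dimension $\binom rk$.
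\end{proof}

\subsection{Proof of correctness:}

Sets of size one are trivial. For the rest of this section fix $X\subseteq[d]$ with $|X|=n\ge2$, and fix $y\in X$. Put $X'=X\setminus\{y\}$ and $s=n-1\ge n/2$. A phase $i$ is \emph{early} if $ng_i\le1/\delta$, and \emph{late} otherwise. Phase $1$ is early, and
\begin{equation}\label{eq:early}
\sum_{i\text{ early}}\tau_i\le\frac2{\delta n}.
\end{equation}
Let $P_j$ be the number of elements of $X'$ in the pool of phase $j$. If $p_j=1$, then $P_j=s$.

Suppose $m(y)=v$ and $a\ne0$. Then $m(x)=(x-y)/a+v$, and $1/a$ is uniform on $F^*$. So Proposition~\ref{prop:weil}, applied to $X'-y$, gives
\begin{equation}\label{eq:link}
\Pr\bigl[\,|P_j-p_js|\ge\lambda\bigm| m(y)=v\bigr]\le\frac1Q+\frac{\Lambda p_is}{\lambda^2}
\qquad(j\le i,\ \nm v\le p_i,\ \lambda>0).
\end{equation}

Let $E^{\le}$ be the event that $y$ is first marked in an early phase and $t(y)\le t(x)$ for all $x\in X'$. Define $E^<$ in the same way with strict inequalities.

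\begin{prop}\label{prop:early}
Both $E^\le$ and $E^<$ have probability $(1+O(\delta))/n$.
\end{prop}

\begin{proof}
Fix an early phase $i$, and let $C$ be the event that $y$ is a candidate in phase $i$. Then $\Pr[C]=p_i(\sigma_i+O(\eta))=\kappa_i(1+O(\omega))$. Let $N_j$ be the number of candidates from $X'$ in phase $j$.

\smallskip\noindent\textbf{Step 1: the numbers of candidates.}
We claim that, for every $j\le i$ with $\kappa_j<1$,
\begin{equation}\label{eq:cand}
\Pr\bigl[C\text{ and }|\rho_jN_j-\tau_js|>2\omega\bigr]=O(\omega\kappa_i).
\end{equation}
Condition on $m(y)=v$ with $\nm v\le p_i$. If $p_j<1$, then $\sigma_j\rho_j\le\Lambda^{-8}$. Also $p_is\le q\Lambda^8/\delta$. By \eqref{eq:link}, the inequality
\begin{equation}\label{eq:poolok}
\sigma_j\rho_j|P_j-p_js|\le\omega
\end{equation}
then fails with probability at most $1/Q+q\Lambda^{-7}\delta^{-1}\omega^{-2}=O(\omega)$. If $p_j=1$, it never fails. Since $\xi$ is independent of $f$, failure of \eqref{eq:poolok} contributes $O(\omega\kappa_i)$ to \eqref{eq:cand}.

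Now fix an $f$ that satisfies \eqref{eq:poolok} and puts $y$ in the pool of phase $i$. Then $\sigma_j\rho_jP_j\le2/\delta$, and so $P_j\le\Lambda^{10}$. Expanding the square below gives $P_j^2$ terms bounded by $1$, each involving at most three symbols. Hence
\[
\E\bigl[\mathbf 1_C(N_j-\sigma_jP_j)^2\bigr]\le\sigma_i\sigma_jP_j+2\eta P_j^2 .
\]
As $\rho_j\le\omega^4$, the probability that $C$ holds and $\rho_j|N_j-\sigma_jP_j|>\omega$ is at most
\[
2\sigma_i\omega^2/\delta+2\eta\Lambda^{20}/\omega^2=O(\sigma_i\omega).
\]
Averaging over $f$ proves \eqref{eq:cand}.

\smallskip\noindent\textbf{Step 2: the marks.}
Fix a slot $e\in[D]$. Put $\lambda=(e-1)/D$ when treating $E^\le$, and $\lambda=e/D$ when treating $E^<$. Let $E_{i,e}$ be the event that
\begin{itemize}
\item no element of $X$ is marked before phase $i$,
\item $y$ is marked in phase $i$ with slot $e$, and
\item no element of $X'$ is marked in phase $i$ with slot at most $\lambda D$.
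\end{itemize}
The event under study is the disjoint union of the $E_{i,e}$ over all early $i$ and all $e$.

Given $f,\xi,\zeta$, the event $E_{i,e}$ is empty unless $C$ holds. If $C$ holds, it is a product set in the symbols $(R_{x,j},e_{x,j})$, of uniform probability $\rho_i\Pi/D$, where
\[
\Pi=(1-\lambda\rho_i)^{N_i}\prod_{j<i}(1-\rho_j)^{N_j+\iota_j}
\]
and $\iota_j$ indicates that $y$ is a candidate in phase $j$. The generator of Fact~\ref{fact:rect} changes this probability by at most $\omega^6\le4\omega\rho_i/D$.

Compare $\Pi$, factor by factor, with
\[
\Pi^*_{i,e}=(1-\lambda\tau_i)^s\prod_{j<i}(1-\tau_j)^n .
\]
The factors with $\kappa_j=1$ agree exactly. Suppose $\kappa_j<1$ and $|\rho_jN_j-\tau_js|\le2\omega$. Then the $j$-th factors differ by $O(\omega)$. This follows from $\tau_j\le\rho_j\le\omega$ and the inequality $|(1-z)^N-\exp(-zN)|\le z$, valid for $z\in[0,1]$ and integers $N\ge0$.

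All factors lie in $[0,1]$, and $I\omega=\delta^2$. A union bound over \eqref{eq:cand} therefore gives
\[
\Pr[E_{i,e}]=\frac{\tau_i}{D}\bigl(\Pi^*_{i,e}+O(\delta^2)\bigr).
\]
By \eqref{eq:early}, the error terms sum to $O(\delta/n)$.

\smallskip\noindent\textbf{Step 3: the main terms.}
Consider an ideal experiment in which each feature is marked in phase $j$ with probability $\tau_j$ and has a uniform slot, all independently. The main terms sum to the probabilities $\beta^\le$ and $\beta^<$ of our two events in this experiment.

Let $\beta$ be the probability that some element of $X$ is marked in an early phase of the experiment. By symmetry, $\beta^<\le\beta/n\le\beta^\le$. If phase $I$ is early, then $\beta=1$. Otherwise the last early phase has $n\tau_i\ge1/(4\delta)$, so $\beta=1-O(\delta)$. Finally, in $\beta^\le-\beta^<$ the sum over $e$ telescopes for each $i$. This gives $\beta^\le-\beta^<\le\sum_{i\text{ early}}\tau_i/D\le2\delta/n$.
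\end{proof}

For the late phases we use a moment bound, as in~\cite{Indyk}.

\begin{prop}\label{prop:fourth}
Fix $f$ and a phase $j$ such that $P_j\ge p_js/2$ and $\tau_js\ge2$. Let $U_j$ be the event that no element of $X'$ is marked in phase $j$. Then, for every phase $i$,
\begin{align*}
\Pr[U_j]&\le16(\tau_js)^{-2}+2\Lambda^{-34},\\
\Pr[U_j\text{ and $y$ passes both coin tests of phase }i]&\le16\sigma_i\rho_i(\tau_js)^{-2}+2\Lambda^{-34}.
\end{align*}
\end{prop}

\begin{proof}
Fix the second auxiliary seed as well. Let $N$ be the number of elements of $X'$ marked in phase $j$, and let $\mu=\sigma_j\rho_jP_j\ge\tau_js/2\ge1$. If the symbols $(\xi,\zeta)$ were uniform and independent, we would have $\E(N-\mu)^4\le3\mu^2+\mu\le4\mu^2$. Multiplying by the indicator of the coin tests of $y$ would multiply this expectation by $\sigma_i\rho_i$.

Either expectation expands into $P_j^4$ terms bounded by $1$, each involving at most five symbols. So the actual value is larger by at most $2\eta P_j^4$. Divide by $\mu^4$ and use $P_j/\mu\le\Lambda^9$.
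\end{proof}

Let $H$ be the event that $h(x)\le\Lambda^{20}/s$ for some $x\in X'$.

\begin{prop}\label{prop:late}
The event $H$ fails with probability $O(\delta/n)$. The probability that $H$ holds, $y$ is first marked in a late phase, and $t(y)\le\min_{x\in X'}h(x)$ is also $O(\delta/n)$.
\end{prop}

\begin{proof}
Let $B=\{c\in F:\nm{cx}>\Lambda^3/s\text{ for all }x\in X'\}$. Proposition~\ref{prop:miss} gives $|B|/Q\le2/\Lambda\le(2r^2)^{-r}$. If some jet lies outside $B$, then $H$ holds. By Proposition~\ref{prop:jets} and \eqref{eq:Q}, $H$ fails with probability at most $q^2/Q\le\delta/n$.

In the second event, $y$ is marked in a late phase $i\ge2$ with $g_i\le2\Lambda^{20}/s$, and $U_{i-1}$ holds. Fix such an $i$, and note that $\tau_{i-1}s\ge ng_i/8\ge2$. Given that $y$ is in the pool of phase $i$, inequalities \eqref{eq:rates}, \eqref{eq:rates2} and \eqref{eq:link} show that $P_{i-1}<p_{i-1}s/2$ has probability at most
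\[
\frac1Q+\frac{16q\Lambda^{-7}}{g_is}.
\]
For every $f$, the feature $y$ passes its coin tests with probability at most $\sigma_i\rho_i+\eta\le2\sigma_i\rho_i$. Together with Proposition~\ref{prop:fourth} and $p_i\le\Lambda^9\tau_i$, this gives
\[
\Pr[y\text{ is marked in phase }i\text{ and }U_{i-1}]
=O\Bigl(\tau_i\Bigl(\frac1{(g_is)^2}+\frac{\Lambda^{-6}}{g_is}+\Lambda^{-22}\Bigr)\Bigr).
\]
Sum over the phases with $1/(\delta n)<g_i\le2\Lambda^{20}/s$. The three terms contribute $O(\delta/n)$, $O(I\Lambda^{-6}/n)$ and $O(\Lambda^{-2}/n)$. Each of these is $O(\delta/n)$.
\end{proof}

We next show that the guard and the backups rarely help $y$.

\begin{prop}\label{prop:help}
The probability that $H$ holds and $h_\alpha(y)\le\min_{x\in X'}h(x)$ for some $\alpha\in\F_q$ is $O(\delta/n)$.
\end{prop}

\begin{proof}
\textbf{Case 1:} $\alpha\ne0$. The event forces $\nm{c_\alpha y}\le\Lambda^3/s$. By \eqref{eq:ball}, $\nm{c_\alpha y}\le\Lambda^{-2}/s$ has probability at most $\Lambda^{-2}/s$. Otherwise $h_0(x)\ge h_\alpha(y)>\Lambda^{15}/s$, that is, $\nm{bx}>\Lambda^7/s$, for all $x\in X'$. By Proposition~\ref{prop:miss}, this condition on $b$ has probability at most $2\Lambda^{-5}$. Since $b$ and $c_\alpha$ are independent, the total over all $\alpha\ne0$ is at most
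\[
q\Bigl(\frac{\Lambda^{-2}}s+\frac{\Lambda^3}s\cdot2\Lambda^{-5}\Bigr)=O(\delta/n).
\]

\noindent\textbf{Case 2:} $\alpha=0$. The event forces $\nm{by}\le\Lambda^{12}/s$. The probability that $\nm{by}\le1/(\Lambda s)$ is $O(\delta/n)$. Otherwise
\begin{equation}\label{eq:slow}
t(x)>\Lambda^7/s\quad\text{for all }x\in X'.
\end{equation}
It suffices to show that \eqref{eq:slow} has probability $O(\Lambda^{-14})$ for every fixed $b$. The remaining contribution is then $O(\Lambda^{-2}/s)$ by \eqref{eq:ball}.

As $t(x)\le1$, we may assume $s>\Lambda^7$. Choose the phase $j$ with $\Lambda^7/2<g_js\le\Lambda^7$. Then \eqref{eq:slow} implies $U_j$. Given $b$, the element $a$ is uniform. If $p_j<1$, apply Proposition~\ref{prop:weil} with $v=0$ and $p=p'=p_j$ to the set $(X'+b)\setminus\{0\}$, which has at least $3s/4$ elements. It gives
\[
\Pr[P_j<p_js/2\mid b]\le\frac1Q+\frac{16\Lambda}{p_js}=O(\Lambda^{-14}),
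\]
because $p_js\ge\Lambda^{15}/2$. If $p_j=1$, this probability is zero. When $P_j\ge p_js/2$, Proposition~\ref{prop:fourth} bounds the probability of $U_j$ by $O(\Lambda^{-14})$.
\end{proof}

The last proposition shows that they rarely harm $y$ either.

\begin{prop}\label{prop:harm}
The probability that $y$ is marked in some early phase $i$, while $h_\alpha(x)\le g_i$ for some $x\in X'$ and $\alpha\in\F_q$, is $O(\delta/n)$.
\end{prop}

\begin{proof}
Fix an early phase $i$, and let
\[
\Gamma=\{c\in F:\nm{cx}\le g_i\Lambda^{-8}\text{ for some }x\in X'\}.
\]
If $h_\alpha(x)\le g_i$ for some $x\in X'$, then $c_\alpha\in\Gamma$. By \eqref{eq:ball}, $|\Gamma|/Q\le sg_i\Lambda^{-8}\le\Lambda^{-7}$.

Condition on $y$ being in the pool of phase $i$. Then $v=m(y)$ is uniform on $W_u$, where $q^u=p_iQ\ge Q/(2d)\ge\Lambda^4$. The element $a$ is still uniform on $F$, and it is independent of $v$. In particular, $c_1=a$ lies in $\Gamma$ with probability at most $\Lambda^{-7}$.

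For $\alpha\ne1$, write $c_\alpha=Aa+Bb$ with $\F_q$-linear maps $A$ and $B$. The map $B$ is invertible, because $(a,c_\alpha)$ determines $f$. When $a\ne0$ we have $b=av-y$, and so
\[
c_\alpha=B\,(B^{-1}A+T_v)\,a-By.
\]
Choose $k$ with $\Lambda^3\le q^k\le\Lambda^4$, so that $k\le u$. By Proposition~\ref{prop:rank}, the kernel of $B^{-1}A+T_v$ has dimension less than $k$, except with probability at most $2^r/q^k\le\Lambda^{-2}$. For such $v$, the right-hand side takes each value for at most $\Lambda^4$ choices of $a$. Hence the conditional probability that $c_\alpha\in\Gamma$ is at most
\[
1/Q+\Lambda^{-2}+\Lambda^4\cdot\Lambda^{-7}=O(\Lambda^{-2}).
\]
Take a union bound over $\alpha$. The coin tests are independent of $f$, so phase $i$ contributes $O(\tau_i/\Lambda)$. By \eqref{eq:early}, the total is $O(1/(\Lambda\delta n))=O(\delta/n)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
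Suppose that $h(y)\le\min_{x\in X'}h(x)$. The key $h(y)$ equals $t(y)$ or some $h_\alpha(y)$, and $h\le t$ everywhere. So either $E^\le$ holds, or one of the events bounded in Propositions~\ref{prop:late} and~\ref{prop:help} occurs. By Proposition~\ref{prop:early},
\[
\Pr\Bigl[h(y)\le\min_{x\in X'}h(x)\Bigr]\le\frac{1+O(\delta)}n.
\]
Conversely, suppose that $E^<$ holds and the event of Proposition~\ref{prop:harm} does not. Let $i$ be the first phase in which $y$ is marked. Every $x\in X'$ then has $t(x)>t(y)$, and $h_\alpha(x)>g_i\ge t(y)$ for all $\alpha$. Therefore
\[
\Pr\Bigl[h(y)<\min_{x\in X'}h(x)\Bigr]\ge\frac{1-O(\delta)}n.
\]
As $\delta/\eps$ is a sufficiently small constant, Definition~\ref{def:minwise} holds however ties are broken.

The polynomial $f$ contributes $2\log Q$ to the seed length. The auxiliary seeds contribute $O(\log\Lambda)$ and $O(L\log L)$, by Facts~\ref{fact:five} and~\ref{fact:rect}. The stated bound follows from \eqref{eq:sizes}. After $\Phi$ is found, Algorithm~\ref{alg:key} computes $q$ jets, performs $O(q)$ operations in $F$, and reads $I$ symbols from each auxiliary generator. All of this takes time $\mathrm{poly}(q,\log d)$. \qed

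\begin{remark}\label{rem:rect}
The term $L\log L$ comes only from Fact~\ref{fact:rect}. A rectangle generator with the optimal seed length $O(\log(m\log N/\nu))$ would give families of size $d^{2+o(1)}\eps^{-O(1)}$ by the same proof.
\end{remark}

\section{Algorithm for feature insertion and deletion}\label{sec:dynamic}

We now consider the setting of~\cite{PK}. A feature can be inserted at any position, with a value $0$ or $1$ in each data point, and any feature can be deleted. We assume a known bound $d$ on the number of features present at one time. The sequence of updates is arbitrary and may have any length, but it does not depend on the seed.

The reduction to the static case is elementary. Each feature keeps a label in $[d]$ for as long as it is present, and its key depends on the label and not on the position. The table of labels is deterministic and is shared by all data points and all hash functions. The sketch of a nonempty data point is the label and key of its first feature.

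\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{an update, a data point $X$, and its sketch.}
\KwOut{the sketch after the update.}
\eIf{a feature is inserted}{
Let $x\in[d]$ be its label, the smallest one not in use.\;
If its value in $X$ is $1$, and the sketch is empty or $x$ precedes the stored feature, store $(x,h(x))$.\;
}{
Release the label of the deleted feature.\;
If it was the stored feature, recompute the sketch from the rest of $X$.\;
}
\caption{$\mathrm{updateSketch}$.}\label{alg:update}
\end{algorithm}

\begin{theorem}\label{thm:dynamic}
Run Algorithm~\ref{alg:update} with one seed from Theorem~\ref{thm:main}. After each update, the order of the features present is $\eps$-minwise independent. Two nonempty data points with Jaccard similarity $J$ have equal sketches with probability between $(1-\eps)J$ and $(1+\eps)J$. An update takes fewer than two key computations per data point in expectation. For $\eps\le1/2$, every scheme with the first guarantee has seed length at least $2\log d-O(1)$.
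\end{theorem}

The last assertion uses the quadratic lower bound of Broder \textit{et al.}~\cite{BCFM}. For completeness, we prove a version of it that also allows unequal probabilities.

\begin{prop}\label{prop:lower}
If a distribution supported on $N$ permutations of $[d]$ satisfies the inequality of Definition~\ref{def:minwise} with $\eps=1/2$, then $N\ge d(d-8)/64$.
\end{prop}

\begin{proof}
Let $Z_y$ be the set of first elements of those permutations in the support that have $y$ in one of the positions $2,\dots,9$. Then $\sum_y|Z_y|\le8N$. Choose $y$ uniformly, and let $S$ contain each feature independently with probability $1/4$. The set $X=\{y\}\cup Z_y\cup S$ satisfies $\E|X|\le1+8N/d+d/4$.

For $y$ to come first in $X$, it must be in position $1$, or in a position $i\ge10$ with no predecessor in $S$. The probability of this is at most $(1+4(3/4)^9)/d\le4/(3d)$. By the hypothesis and convexity, it is at least $1/(2\E|X|)$. Hence $\E|X|\ge3d/8$, and the bound follows.
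\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:dynamic}:}
The labels do not depend on the seed. So at any given time each set of features is a fixed subset of $[d]$, and Theorem~\ref{thm:main} applies to it. By induction on the updates, the stored feature is the first feature of the data point.

The sketches of $X$ and $Y$ agree exactly when the first feature of $X\cup Y$ lies in $X\cap Y$. Summing the inequality of Definition~\ref{def:minwise} over $X\cap Y$ gives the collision probability.

An insertion needs at most one key. A deletion needs $|X|-1$ keys with probability at most $(1+\eps)/|X|$, and none otherwise. For the lower bound, insert $d$ features and apply Proposition~\ref{prop:lower}. \qed

\section{Conclusion and open questions}\label{sec:conclusion}

Explicit approximately minwise independent families can attain the optimal exponent $2$. The same families maintain $\minhash$ sketches under insertion and deletion of features with asymptotically optimal randomness. The result is asymptotic: the lower-order terms are large, and we make no claim about practical running time. The following questions remain open.
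\begin{itemize}
\item Is there an explicit family of size $O(d^2)$ for each fixed $\eps$?
\item Is there an explicit family of polynomial size for $\eps=1/d$? See Remark~\ref{rem:rect}.
\item Can the guarantee be extended to the $k$ smallest elements with size $d^{k+1+o(1)}$?
\item If only sets of size at most $n$ matter, is there an explicit family of size $n^{2+o(1)}(\log d)^{O(1)}$?
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms} 3, 1992.

\bibitem{Broder} A. Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem{BCFM} A. Z. Broder, M. Charikar, A. M. Frieze and M. Mitzenmacher. Min-wise independent permutations. \emph{Journal of Computer and System Sciences} 60:630--659, 2000. Preliminary version in STOC 1998.

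\bibitem{CHL} X. Chen, S. Huang and X. Li. Explicit min-wise hash families with optimal size. arXiv:2510.10431, 2025.

\bibitem{CHLW} X. Chen, S. Huang, X. Li and H. Wang. Bounded independence for $k$-min-wise hashing: tight bounds and limitations of structured hashing. arXiv:2607.27157, 2026.

\bibitem{Chung} F. R. K. Chung. Diameters and eigenvalues. \emph{Journal of the American Mathematical Society} 2, 1989.

\bibitem{GMRTV} P. Gopalan, R. Meka, O. Reingold, L. Trevisan and S. Vadhan. Better pseudorandom generators from milder pseudorandom restrictions. In \emph{FOCS}, 2012.

\bibitem{GY} P. Gopalan and A. Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. \emph{Theory of Computing} 16, 2020.

\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{Journal of the ACM} 56, 2009.

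\bibitem{Indyk} P. Indyk. A small approximately min-wise independent family of hash functions. \emph{Journal of Algorithms} 38, 2001.

\bibitem{KT} I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. In \emph{RANDOM}, 2022.

\bibitem{Kopparty} S. Kopparty. List-decoding multiplicity codes. \emph{Theory of Computing} 11, 2015.

\bibitem{NN} J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM Journal on Computing} 22, 1993.

\bibitem{PT} M. P\u{a}tra\c{s}cu and M. Thorup. On the $k$-independence required by linear probing and minwise independence. \emph{ACM Transactions on Algorithms} 12, 2016.

\bibitem{PK} R. Pratap and R. Kulkarni. Minwise-independent permutations with insertion and deletion of features. arXiv:2308.11240, 2023.

\bibitem{Rosen} M. Rosen. \emph{Number Theory in Function Fields}. Springer, 2002.

\bibitem{SSZZ} M. Saks, A. Srinivasan, S. Zhou and D. Zuckerman. Low discrepancy sets yield approximate min-wise independent permutation families. \emph{Information Processing Letters} 73, 2000.

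\bibitem{Shapiro} B. Shapiro and M. Shapiro. On eigenvalues of rectangular matrices. \emph{Proceedings of the Steklov Institute of Mathematics} 267, 2009.

\bibitem{Shoup} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Mathematics of Computation} 54, 1990.

\bibitem{Wang} H. Wang. Limited independence suffices for large-$k$ min-wise hashing. arXiv:2607.10255, 2026.

\end{thebibliography}
\end{document}
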